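\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lev}{lev}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\one}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Approximating Reachability and Parity Values of Balanced POMDPs}
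\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No algorithm approximates the reachability value of every partially observable Markov decision process (POMDP). Fijalkow, Ghosh, Kniazev, P\'erez and Vandenhove (2026) gave a triply exponential algorithm for posterior-deterministic POMDPs, in which a known state stays known.

We extend their theorem to a larger class and to more objectives, with the same complexity bound. A POMDP is \emph{$\eta$-balanced} if, starting from a known state and playing inside end components, every possible state keeps posterior probability at least $\eta$. Posterior-deterministic POMDPs are $1$-balanced. For $\eta<1$, hidden randomness may be generated at every step and never be revealed. We show that reachability, parity and Muller values of $\eta$-balanced POMDPs can be approximated in triply exponential time, with $\eta>0$ part of the input. Imposing the same lower bound only on the beliefs reachable from the initial belief leaves the problem undecidable.
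\end{abstract}

\maketitle

\section{Introduction}

A partially observable Markov decision process (POMDP) describes an agent who controls a finite stochastic system and sees it only through signals~\cite{Ast65,KLC98}. The agent's knowledge is summarised by a \emph{belief}, the conditional distribution of the current state. For discounted objectives, value iteration over beliefs converges geometrically, so one knows when to stop. The objectives used in verification, such as reachability and parity, come with no such rate. In fact, the reachability value cannot be approximated by any algorithm~\cite{CL89,MHC03}. We ask how much hidden randomness a POMDP may contain before approximation becomes impossible.

Known positive results restrict this randomness in different ways.

\emph{Posterior-deterministic POMDPs} were introduced by Fijalkow, Ghosh, Kniazev, P\'erez and Vandenhove~\cite{FGKPV26}. The state, the action and the observation determine the next state, so the initial state is the only hidden random choice. Their main theorem approximates the reachability value in triply exponential time, and they propose $\omega$-regular objectives as a further direction.

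\emph{Multiple-environment MDPs}~\cite{RS14} form the subclass whose hidden component is constant. Bordais and Raskin~\cite{BR26} approximate their parity values in exponential space. They also reduce POMDPs with non-increasing belief entropy to this model. Here too, a known state stays known.

\emph{Revealing POMDPs}~\cite{BFGHPV25} allow fresh hidden randomness, provided that the state is disclosed from time to time. Their parity and long-run average values can be approximated~\cite{ACLS26,ACL26}. \emph{Ergodicity and Doeblin conditions}~\cite{CLSZ24,CLSZ26} give approximation of long-run average values by making the belief forget its initial value.

\emph{Probabilistic automata} are POMDPs with a single observation. Daviaud et al.~\cite{DJLMPW21} approximate the value of the polynomially ambiguous ones. Qualitative questions are decidable for hierarchical~\cite{CSV11}, structurally simple~\cite{CT12} and leaktight~\cite{FGKO15} automata.

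We study \emph{balanced POMDPs}. Posterior determinism requires that, from a known state, every non-zero posterior probability be equal to $1$. We require only that it be at least some $\eta>0$, and only while the play is certain to remain in an end component of the underlying MDP. A lower bound on non-zero probabilities also underlies the simple processes of Chatterjee and Tracol~\cite{CT12}. The following models are balanced (Example~\ref{ex:models}).
\begin{itemize}
\item Posterior-deterministic POMDPs, even after arbitrary hidden branching is allowed outside end components.
\item POMDPs with an unknown constant environment, in which a hidden state moves by a positive matrix and is seen through an arbitrary noisy sensor. An example is a Tiger problem in which the tiger moves by one of several unknown laws. In general the state is never revealed and the prior is never forgotten.
\item MDPs observed with a fixed delay, which are noted in~\cite{FGKPV26} to lie outside their class.
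\item Polynomially ambiguous probabilistic automata.
\end{itemize}
We do not claim that the class contains all revealing or all ergodic models.

\begin{quote}
\textbf{Main theorem.} Given $\eta>0$, an $\eta$-balanced POMDP, an initial belief, a reachability, parity or Muller objective, and $\eps>0$, the value can be computed up to $\eps$ in triply exponential time.
\end{quote}

The proof in~\cite{FGKPV26} uses two facts: belief supports never grow, and histories act as bijections inside their support end components. Neither holds here. We prove instead that a convex function which almost satisfies the Bellman inequality for one step almost satisfies it for arbitrarily many steps (Theorem~\ref{thm:stable}). The argument is an induction on the ideals of the monoid of Boolean matrices.

Several ingredients are borrowed. The distinction between hypotheses that can and cannot be told apart in an end component comes from~\cite{RS14,FGKPV26}, and the removal of unlikely hypotheses from~\cite{FGKPV26,BR26}. Simon's factorisation theorem~\cite{Sim90} was applied to probabilistic automata in~\cite{FGKO15}. Contraction by positive matrices is classical in filtering~\cite{Kai75}, as is the linear-algebraic test for equivalence of probabilistic automata~\cite{Tze92}.

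Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:balanced} defines the class. Section~\ref{sec:algo} presents the algorithm and the statements on which it rests. Section~\ref{sec:correct} proves them, except for one theorem on end components, which is proved in Section~\ref{sec:ec}.

\section{Preliminaries}\label{sec:prelim}

\para{POMDPs.}
A POMDP has finite sets $Q$, $A$, $O$ of states, actions and observations, and rational transition probabilities $T(o,q'\mid q,a)$. Let $n=|Q|$. Let $p$ be the minimum of $1/2$ and the least positive transition probability. A \emph{history} is a word over $A\times O$. Put $M_{ao}(q,q')=T(o,q'\mid q,a)$, and let $M_h$ be the product of these matrices along $h$.

\para{Vectors and beliefs.}
Unless stated otherwise, vectors are non-negative rows indexed by $Q$, and they are compared entrywise. We write $b(S)=\sum_{q\in S}b(q)$ and call $|b|=b(Q)$ the \emph{mass} of $b$. A \emph{belief} is a vector of mass $1$. For every action $a$ we have $\sum_o|bM_{ao}|=|b|$. The indicator vectors of a state and of a set are $\one_q$ and $\one_S$. A vector $b$ is \emph{$\beta$-thick} if each of its non-zero entries is at least $\beta|b|$.

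\para{Strategies and values.}
A strategy maps histories to distributions over actions. Together with an initial belief $b$, it defines a random run $X_0a_1o_1X_1a_2o_2\cdots$. Let $H_{s,t}$ be the history between times $s$ and $t$, and let $H_t=H_{0,t}$. The law $b_t$ of $X_t$ given $H_t$ is the normalisation of $bM_{H_t}$.

Let $\Inf$ be the set of states visited infinitely often. A \emph{Muller objective} is a family $\cF\subseteq 2^Q$, given by a list, by a Boolean formula, or by priorities in the case of a parity objective. The value $\val(b)$ is the supremum of $\PP(\Inf\in\cF)$ over all strategies. Reachability is a special case once the target states are made absorbing.

\para{MDPs and end components.}
We allow states of an MDP to have no available action. An \emph{end component} (EC) is a non-empty set of state--action pairs whose states contain all successors of these pairs and are strongly connected by them~\cite{dA97}. Distinct maximal ECs (MECs) have no state in common. A pair is \emph{transient} if it belongs to no EC. We need the following standard bound for history-dependent probabilities.

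\begin{lemma}\label{lem:transient}
Consider a random play, possibly stopped, in an MDP with at most $r$ states. Suppose that, given the past, each successor of the chosen pair has probability at least $\mu$, where $0<\mu\le1/2$. Then the expected number of uses of transient pairs is at most $2\mu^{-r}$.
\end{lemma}

\begin{proof}
Partition the states into \emph{cells}: the state sets of the MECs, and singletons. Every non-empty family of cells contains a cell all of whose transient pairs have a successor outside the family. Otherwise, choose in each cell a transient pair whose successors stay in the family. A bottom strongly connected component of the resulting graph on cells, together with its MECs, would be an EC containing a transient pair.

We can therefore number the cells from $1$ so that every transient pair of cell $i$ has a successor in an earlier cell. Give cell $i$ the potential $1-\mu^i$. Non-transient pairs preserve it. After a transient pair of cell $i$, its expectation is at most
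\[
\mu(1-\mu^{i-1})+(1-\mu)(1-\mu^r)\le 1-\mu^i-\mu^r/2 .
\]
The potential lies in $[0,1]$, which gives the bound.
\end{proof}

\para{Factorisation trees.}
We use Simon's theorem in the following form.

\begin{theorem}[\cite{Sim90}]\label{thm:simon}
Let $\varphi$ be a morphism from words to a monoid with $N$ elements. Every non-empty word is the yield of an ordered tree of height at most $9N$ whose leaves are letters and whose inner nodes have at least two children, such that the following holds. If a node has more than two children, then $\varphi$ maps the yields of all of them to the same idempotent.
\end{theorem}

\section{Balanced POMDPs}\label{sec:balanced}

\subsection{POMDPs and relations}

Let $\BB$ be the monoid of Boolean $Q\times Q$ matrices, and let $N=|\BB|=2^{n^2}$. For $R\in\BB$, we view row $k$ as a set $R(k)\subseteq Q$. We put $\dom R=\{k: R(k)\ne\emptyset\}$ and $\im R=\bigcup_kR(k)$. Let $I_S$ be the identity relation on $S$. Let $[h]\in\BB$ be the support of $M_h$, and let $S\cdot h=\im(I_S[h])$.

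The \emph{underlying MDP} has the same states and actions as the POMDP and ignores observations. An action $a$ is \emph{safe at $S$} if no pair $(q,a)$ with $q\in S$ is transient in it. A history is \emph{safe from $S$} if, for each of its prefixes $hao$, the action $a$ is safe at $S\cdot h$. It is then safe from every subset of $S$.

The \emph{relation MDP} $\cG$ has the non-zero elements of $\BB$ as states. The actions available at $R$ are those safe at $\im R$. The successors of $(R,a)$ are the non-zero matrices $R[ao]$. Thus $\cG$ tracks one belief support for each possible starting state.

Let $\cC$ be an EC of $\cG$ and $R$ one of its states. A history is \emph{inside $\cC$ from $R$} if it labels a path from $R$ that uses only pairs of $\cC$. It is a \emph{loop at $R$} if this path also ends in $R$. \emph{Uniform play in $\cC$} tracks the current relation and chooses uniformly among the actions paired with it in $\cC$. Domains can only shrink along a path, so all states of $\cC$ have the same domain.

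\subsection{Balanced POMDPs}

\begin{definition}
A vector is \emph{rooted} if it is a positive multiple of a non-zero vector $\one_qM_h$, where $h$ is safe from $\{q\}$. A POMDP is \emph{$\eta$-balanced} if every rooted vector is $\eta$-thick.
\end{definition}

A \emph{realisation} of a relation $R$ is a family $\bc=(c_k)_{k\in\dom R}$ of rooted vectors with $\supp c_k=R(k)$. If $w$ is inside an EC from $R$, then $\bc M_w=(c_kM_w)_k$ is a realisation of $R[w]$. In an $\eta$-balanced POMDP, it follows letter by letter that
\begin{equation}\label{eq:lower}
|c_kM_w|\ge(\eta p)^{|w|}\,|c_k| .
\end{equation}

There is a sufficient condition for balance that depends only on supports. Call a POMDP \emph{$d$-confluent} if, whenever $hw$ is safe from $\{q_0\}$, $|w|=d$ and $q,q'\in\{q_0\}\cdot h$, the sets $\{q\}\cdot w$ and $\{q'\}\cdot w$ are equal or one of them is empty. Call it \emph{confluent} if this holds for some $d$.

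\begin{lemma}\label{lem:confluent}
A $d$-confluent POMDP is $p^d$-balanced. A confluent POMDP is $8^n$-confluent, and confluence is decidable.
\end{lemma}

\begin{proof}
If $|w|\le d$, every row of $M_w$ is $p^d$-thick. For a longer safe history $hw$ with $|w|=d$, the vector $\one_{q_0}M_{hw}$ is a non-negative combination of such rows, and the non-zero ones have a common support. It is therefore $p^d$-thick.

Along a counterexample $w$ of length $8^n$, the triple $(\{q_0\}\cdot hw',\{q\}\cdot w',\{q'\}\cdot w')$ repeats as $w'$ ranges over the prefixes of $w$. Pumping and taking prefixes gives counterexamples of every length. A search in the graph of these triples decides confluence.
\end{proof}

\begin{example}\label{ex:models}
We check the models listed in the introduction.
\begin{enumerate}
\item Suppose that $(q,a,o)$ determines the next state whenever $(q,a)$ is not transient. Then rooted vectors have singleton supports, so the POMDP is $1$-balanced. This covers all posterior-deterministic POMDPs.
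\item Let $Q$ be partitioned into environments. Suppose that for non-transient pairs $T(o,q'\mid q,a)=P(q'\mid q,a)\,Z(o\mid q',a)$, where the support of $P(\cdot\mid q,a)$ is the environment of $q$. The POMDP is $1$-confluent.
\item Suppose that the state records the last $d$ states of an MDP and that each step shows the oldest of them. Then $d$ observations determine the starting state, so the POMDP is $d$-confluent.
\item View a probabilistic automaton as a POMDP with one observation and an action that ends the word, merging useless states into a sink. A safe history from $q$ keeps all paths in the strongly connected component of $q$. If the automaton is polynomially ambiguous, these paths have distinct endpoints, since otherwise two cycles at $q$ would carry the same word. Every path can be extended by every letter, so each path meets at most $n-1$ branching transitions. The POMDP is therefore $p^{n-1}$-balanced.
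\end{enumerate}
\end{example}

\begin{theorem}\label{thm:main}
There is an algorithm that takes a rational $\eta>0$, an $\eta$-balanced POMDP, a rational belief $b$, a reachability or Muller objective and a rational $\eps>0$, with numbers in binary, and returns $v$ such that $|v-\val(b)|\le\eps$. It runs in triply exponential time. For confluent POMDPs, the same holds without $\eta$ in the input.
\end{theorem}

It suffices to treat Muller objectives, because making the targets absorbing preserves $\eta$-balance. Indeed, after this change every EC of the underlying MDP is either a single target state or an old EC that avoids the targets. Note also that the product of a posterior-deterministic POMDP with a deterministic parity automaton reading its runs is posterior-deterministic. For that class, the theorem therefore covers all $\omega$-regular objectives.

It is essential that balance is required from every known state.

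\begin{proposition}\label{prop:undec}
No algorithm approximates the reachability value for all POMDPs and initial beliefs such that every reachable belief is $\frac1{2n}$-thick.
\end{proposition}

\begin{proof}
Take a probabilistic automaton with $r$ states, stochastic matrices $(P_\sigma)_{\sigma\in\Sigma}$, initial state $q_0$ and accepting column vector $f$. Put $f_w=P_wf$. The number $\sup_wf_w(q_0)$ cannot be approximated~\cite{CL89,MHC03}.

On states $(q,\pm)$, define the beliefs $b_w(q,\pm)=(2\pm f_w(q))/(4r)$. The initial belief is the one for the empty word. From $(q,\pm)$, the action \emph{go} emits $\sigma$ and moves to $(q',\pm)$ with probability $P_\sigma(q',q)/(2r|\Sigma|)$. With the remaining probability, which is at least $1/2$, it emits \emph{reset} and redraws the state from the initial belief. The action \emph{stop} leads observably to the target from $(q_0,+)$, and to a sink from the other states.

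From $b_w$, observation $\sigma$ has probability $1/(2r|\Sigma|)$ and leads to $b_{\sigma w}$. Hence all reachable beliefs are $\frac1{4r}$-thick, and the agent can reach any chosen $b_w$ almost surely by waiting. The value is $(2+\sup_wf_w(q_0))/(4r)$.
\end{proof}

From now on we fix an $\eta$-balanced POMDP and a Muller objective $\cF$. Decreasing $\eta$, we assume that $1/\eta$ is an integer. A quantity is called singly, doubly or triply \emph{exponential} if it is at most a tower of that height over a fixed polynomial in the input size. Our estimates only use that $1/\eta$ is doubly exponential. By Lemma~\ref{lem:confluent}, they also cover the confluent case.

\section{Description of the algorithm}\label{sec:algo}

\subsection{Value iteration}

Uniform play in an EC $\cC$ of $\cG$ defines a finite Markov chain on the pairs $(R,q)$, where $R$ is a state of $\cC$ and $q\in\im R$. Call $\cC$ \emph{winning} if the projection to $Q$ of every bottom strongly connected component of this chain belongs to $\cF$. Define
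\[
g(b)=\max\{\,b(\im R): R\text{ is a state of a winning EC}\,\},
\]
with $\max\emptyset=0$. The winning ECs can be enumerated in doubly exponential time. Put
\begin{equation}\label{eq:vi}
u_0=g,\qquad u_{t+1}(b)=\max\Big\{g(b),\ \max_a\sum_ou_t(bM_{ao})\Big\}.
\end{equation}

\begin{proposition}\label{prop:conv}
For every belief $b$, the sequence $u_t(b)$ is non-decreasing and converges to $\val(b)$.
\end{proposition}

\subsection{The need for a stopping criterion}

A \emph{gauge} is a function $u(b)=\max_{\alpha\in\Gamma}b\alpha$, where $\Gamma\subseteq[0,1]^Q$ is a non-empty finite set of column vectors. Gauges are positively homogeneous, subadditive, monotone and $1$-Lipschitz for the $\ell_1$ norm. They satisfy $0\le u(b)\le|b|$. By induction, every $u_t$ is a gauge. A gauge is \emph{$\delta$-excessive} if
\[
\sum_ou(bM_{ao})\le u(b)+\delta|b|\qquad\text{for all $b$ and $a$.}
\]

A \emph{plan} is a finite tree of histories, rooted at the empty history, in which each inner node $h$ carries one action $a$ and has the children $hao$ for $o\in O$. When the plan starts from $b$, the mass of node $h$ is $|bM_h|$, and we treat nodes of mass zero as leaves. The leaves have total mass $|b|$. The \emph{gain} of the plan is
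\[
\sum_{h\text{ leaf}}u(bM_h)-u(b).
\]
The gain is at most $|b|$. If $u$ is $\delta$-excessive, a plan of depth at most $t$ has gain at most $t\delta|b|$. By averaging, the same bound holds for randomised play stopped within $t$ steps.

We will often cut a plan into subplans. Their gains add up to the gain of the plan. Moreover, if each branch meets at most $J$ members of a family of subplans, then their roots have total mass at most $J|b|$.

The bound $t\delta$ is useless for large $t$. Our main technical result removes the dependence on $t$.

\begin{theorem}[Stability]\label{thm:stable}
There is $\delta>0$, with $1/\delta$ triply exponential, such that for every $\delta$-excessive gauge, every plan from every belief has gain at most $\eps$.
\end{theorem}

The difficulty lies in long stays in a MEC of $\cG$. Infinitely many beliefs may be reachable there even when nothing can be learned about the starting state. Waiting may also destroy information, as it does when the tiger moves. We therefore identify histories after which further waiting costs almost nothing.

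\begin{definition}
Let $R$ be a state of a MEC of $\cG$. A loop $x$ at $R$ is \emph{$m$-absorbing} if $x=x_1\cdots x_{2m}$, where the $x_j$ are loops at $R$ with a common matrix $E=I_{\im R}[x_j]$, and $E[y]=E$ for every loop $y$ at $R$.
\end{definition}

\begin{theorem}\label{thm:ec}
For each $\theta\in(0,1)$ there are an integer $m(\theta)\ge1$ and a number $\delta(\theta)>0$ with the following property. Let $R$ be a state of a MEC $\cC$ of $\cG$, let $\bc$ be a realisation of $R$, and let $x$ be an $m(\theta)$-absorbing loop at $R$. Put $b=\sum_kc_kM_x$. For every $\delta(\theta)$-excessive gauge, every plan from $b$ that uses only pairs of $\cC$, starting at $R$, has gain at most $\theta|b|$.

Moreover, $m(\theta)$ is polynomial in $N$, $1/\eta$ and $\log(2/\theta)$. If $1/\theta$ is triply exponential, then so is $1/\delta(\theta)$.
\end{theorem}

A plan may avoid absorbing loops for an arbitrarily long time. Section~\ref{sec:thick} handles this by induction.

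\subsection{The complete algorithm}

The algorithm evaluates a triply exponential number of iterations of~\eqref{eq:vi} on a grid.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:conv} and Theorem~\ref{thm:stable}]
Take $\delta$ from Theorem~\ref{thm:stable}, and a $\delta/4$-net of the beliefs of size $G=(2n/\delta)^{O(n)}$. If $u_{t+1}-u_t$ exceeds $\delta$ at some belief, then it exceeds $\delta/2$ at a point of the net. This happens at most $2/\delta$ times for each point. Hence $u_t$ is $\delta$-excessive for some $t\le t^*=\lceil2G/\delta\rceil$.

For every $s$, the number $u_s(b)$ is the maximum of $\sum_{h\text{ leaf}}g(bM_h)$ over the plans of depth at most $s$. Since $g\le u_t$, Theorem~\ref{thm:stable} gives $u_s(b)\le u_t(b)+\eps$. By Proposition~\ref{prop:conv},
\[
u_{t^*}(b)\le\val(b)\le u_{t^*}(b)+\eps .
\]
Evaluate~\eqref{eq:vi} by dynamic programming, replacing the initial belief and each normalised posterior by a point of a rational grid at distance at most $\eps/(t^*+1)$. Each $u_s$ is $1$-Lipschitz, so the total rounding error is at most $\eps$. The grid size, the number of iterations and the bit sizes are triply exponential. It remains to run this procedure with $\eps/2$ in place of $\eps$.
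\end{proof}

\section{Correctness of the algorithm}\label{sec:correct}

We prove Proposition~\ref{prop:conv} and Theorem~\ref{thm:stable}. Theorem~\ref{thm:ec} is assumed here and proved in Section~\ref{sec:ec}.

\subsection{Unsafe steps}

Put $t_0=0$. Let $t_{j+1}$ be the first $t>t_j$ such that $H_{t_j,t}$ is not safe from $\{X_{t_j}\}$. The finite times among $t_1,t_2,\dots$ are the \emph{breaks} of the run.

\begin{lemma}\label{lem:breaks}
Under every strategy, the expected number of breaks is at most $2p^{-n}/\eta$.
\end{lemma}

\begin{proof}
Condition on $H_t$, on $a_{t+1}$, and on the states at all times $t_j\le t$. This information determines whether $t+1$ is a break. If $t_j$ is the last of these times, the conditional law of $X_t$ is the normalisation of $\one_{X_{t_j}}M_{H_{t_j,t}}$, which is rooted. So if $t+1$ is a break, the pair $(X_t,a_{t+1})$ is transient with conditional probability at least $\eta$. Sum over $t$ and apply Lemma~\ref{lem:transient} to the underlying MDP.
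\end{proof}

\subsection{Convergence to the value}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Monotonicity follows by induction. If $R$ is a state of a winning EC, uniform play from $R$ wins almost surely from every state of $\im R$. Following a plan and then the best such play at each leaf shows that $u_t(b)\le\val(b)$.

Conversely, fix a strategy. Since $\mathbb E[g(b_t)]\le u_t(b)$, it suffices to prove
\begin{equation}\label{eq:goal}
\liminf_t\mathbb E[g(b_t)]\ge\PP(\Inf\in\cF).
\end{equation}
Let $\cO_t$ be the $\sigma$-algebra generated by $H_t$, for $t\le\infty$. Fix a time $s$. Write $\PP_k=\PP(\cdot\mid X_s=k)$ when this is defined, and $\pi_t(k)=\PP(X_s=k\mid\cO_t)$. Then $\pi_t\to\pi_\infty$ almost surely. An $\cO_\infty$-measurable property that holds $\PP_k$-almost surely also holds $\PP$-almost surely on $\{\pi_\infty(k)>0\}$.

Let $K_s$ be the $\cO_\infty$-measurable set of states $k$ such that
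\begin{enumerate}
\item[(i)] $\pi_\infty(k)>0$;
\item[(ii)] $H_{s,t}$ is safe from $\{k\}$ for all $t\ge s$;
\item[(iii)] $\PP_k(\Inf=F\mid\cO_\infty)>1-\eta$ for some $F\in\cF$.
\end{enumerate}

\emph{Step 1: $\liminf_s\PP(X_s\in K_s)\ge\PP(\Inf\in\cF)$.}
The state $X_s$ satisfies (i) almost surely. It satisfies (ii) once $s$ is past the last break, and there are almost surely finitely many breaks.

For (iii), note that $\PP(\Inf=F\mid X_s,H_s)$ equals the conditional probability of $\Inf=F$ given the whole run up to time $s$. By L\'evy's zero--one law, it converges in $L^2$ to the indicator of $\Inf=F$. Conditioning on more information can only decrease the $L^2$ error, so the same holds for $\PP(\Inf=F\mid X_s,\cO_\infty)$. This proves Step~1.

\emph{Step 2: two recurrence properties.}
Fix $K\subseteq Q$ and $k\in K$, and put $R_t=I_K[H_{s,t}]$. Under $\PP_k$, the law of $X_t$ given $H_t$ and $a_{t+1}$ has support $R_t(k)$. It is $\eta$-thick as long as $H_{s,t}$ is safe from $\{k\}$. Hence the following hold $\PP_k$-almost surely on the event (ii).
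\begin{enumerate}
\item[(a)] If $(R_t,a_{t+1})=(R,a)$ infinitely often and $R(k)\cdot ao\ne\emptyset$, then this pair is followed by $o$ infinitely often.
\item[(b)] If $R_t=R$ infinitely often and $q\in R(k)$, then
\[
\PP_k\big((R_t,X_t)=(R,q)\text{ infinitely often}\mid\cO_\infty\big)\ge\eta .
\]
\end{enumerate}
Property (a) is the conditional Borel--Cantelli lemma. Property (b) follows from
\[
\limsup_t\PP_k(Y_t\mid\cO_t)\le\PP_k(\limsup\nolimits_tY_t\mid\cO_\infty),
\]
which holds for any events $Y_t$. To see this, bound $Y_t$ by $\bigcup_{t'\ge r}Y_{t'}$ for $t\ge r$, and let first $t$ and then $r$ tend to infinity.

There are finitely many sets $K$. So, almost surely, (a) and (b) hold for $K=K_s$ and every $k\in K_s$.

\emph{Step 3: the play settles in a winning EC.}
Take $K=K_s$ and suppose that it is non-empty. By (ii) and (a), the pairs $(R_t,a_{t+1})$ that occur infinitely often form an EC $\cC$ of $\cG$. Let $B$ be a bottom component of its Markov chain. Choose $k\in K$ such that $q\in R(k)$ for one pair $(R,q)\in B$. This property is preserved by transitions, so it holds for every pair of $B$. Let $F\in\cF$ be given by (iii) for $k$.

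Let $(R,q)\in B$. By (b) and (iii), some run with the observed history visits $(R,q)$ infinitely often and has $\Inf=F$. Thus $q\in F$. This run eventually follows edges of the chain, so it eventually stays in $B$. Thus $F$ is contained in the projection of $B$. The projection therefore equals $F$, and $\cC$ is winning.

It follows that $g(b_t)\ge b_t(\im R_t)\ge\pi_t(K_s)$ for all large $t$. The bound $g(b_t)\ge\pi_t(K_s)$ is trivial if $K_s$ is empty. By Fatou's lemma,
\[
\liminf_t\mathbb E[g(b_t)]\ge\mathbb E[\pi_\infty(K_s)]=\PP(X_s\in K_s).
\]
Letting $s$ tend to infinity and using Step~1 proves~\eqref{eq:goal}.
\end{proof}

\subsection{Stability for thick plans}\label{sec:thick}

A plan from $b$ is \emph{$\beta$-thick} if, at every inner node $h$, the vector $bM_h$ is $\beta$-thick and the action is safe at its support.

The \emph{level} of $R\in\BB$ is $\lev(R)=|\BB R\BB|\in\{1,\dots,N\}$. Multiplication on either side cannot increase it. We use a standard fact on finite monoids:
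\begin{equation}\label{eq:green}
\text{if $RE=R$ and $\lev(E)\le\lev(R)$, then $E\in\BB R$.}
\end{equation}
Indeed, the two ideals coincide, so $E=XRY=(XR)EY$ for some $X,Y$. Hence $E=(XR)^iEY^i$ for all $i$. Choosing $i\ge1$ with $(XR)^i$ idempotent gives $E=(XR)^iE=(XR)^i\in\BB R$.

\begin{lemma}\label{lem:thick}
For $\beta,\eps_1\in(0,1)$ there is $\delta\in(0,\eps_1]$ such that, for every $\delta$-excessive gauge, every $\beta$-thick plan from $b$ has gain at most $\eps_1|b|$. If $1/\beta$ and $1/\eps_1$ are triply exponential, then so is $1/\delta$.
\end{lemma}

\begin{proof}
Put $C=2(\beta p)^{-N}$. For $\ell=1,\dots,N$, define
\[
J_\ell=\lceil4C/\eps_\ell\rceil,\quad
\theta_\ell=\frac{\eps_\ell}{4J_\ell},\quad
D_\ell=2m(\theta_\ell)N^2,\quad
\eps_{\ell+1}=\frac{\theta_\ell}{D_\ell}.
\]
Let $\delta=\min\{\eps_{N+1},\delta(\theta_1),\dots,\delta(\theta_N)\}$. Under the size hypothesis, $\log(1/\eps_{\ell+1})$ is at most a constant times $\log(1/\eps_\ell)$, plus a doubly exponential term. Since $N$ is singly exponential, all the $\log(1/\eps_\ell)$ have a common doubly exponential bound. By Theorem~\ref{thm:ec}, $1/\delta$ is triply exponential.

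The \emph{relation} of a node $h$ is $I_{\supp b}[h]$. We prove the following by downward induction on $\ell$: a $\beta$-thick plan whose inner nodes all have relations of level at least $\ell$ has gain at most $\eps_\ell|b|$. The case $\ell=1$ is the lemma. For $\ell=N+1$ there is no inner node, and the gain is zero. Now let $\ell\le N$, and assume $|b|=1$.

\emph{Reduction to stays.}
Call a step an \emph{exit} if its relation and action form a transient pair of $\cG$. By thickness, every possible observation has conditional probability at least $\beta p$. Lemma~\ref{lem:transient} bounds the expected number of exits by $C$. Truncating each branch just after its $J_\ell$-th exit therefore lowers the gain by at most $C/J_\ell\le\eps_\ell/4$.

Each remaining branch meets at most $J_\ell$ exits and at most $J_\ell$ \emph{stays}, which are the maximal subplans without exits. A stay uses the pairs of a single MEC. We show below that its gain is at most $2\theta_\ell$ times the mass of its root. The total gain is then at most $\eps_\ell/4+J_\ell(\delta+2\theta_\ell)\le\eps_\ell$.

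\emph{Blocks.}
Cut a stay into consecutive \emph{blocks}. A block starting at a node $h$, with $S=\supp(bM_h)$, extends to the first nodes $hv$ such that $v$ is non-empty and $\lev(I_S[v])\le\ell$, or to the end of the stay. Viewed as a plan from $bM_h$, a block either has depth at most $1$ or satisfies the induction hypothesis for $\ell+1$. Its gain is thus at most $\eps_{\ell+1}|bM_h|$. The same holds for any truncation of it.

\emph{Many blocks contain an absorbing loop.}
Write $m=m(\theta_\ell)$, and consider a branch that completes $2mN^2$ blocks in the stay. Some relation $R$ occurs at $2mN+1$ of their boundaries. This gives consecutive loops $z_1,\dots,z_{2mN}$ at $R$, each made of whole blocks.

Put $E_j=I_{\im R}[z_j]$. Then $RE_j=R$. Also $\lev(E_j)\le\ell\le\lev(R)$, because $z_j$ begins with a complete block and $R$ is the relation of an inner node. By~\eqref{eq:green}, $E_j\in\BB R$. Consequently $E_j[y]=E_j$ for every loop $y$ at $R$.

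Some matrix $E$ equals $E_j$ for indices $j_1<\dots<j_{2m}$. Put $x_i=z_{j_i}\cdots z_{j_{i+1}-1}$ for $i<2m$, and $x_{2m}=z_{j_{2m}}$. Then $I_{\im R}[x_i]=E$ for all $i$, so $x_1\cdots x_{2m}$ is $m$-absorbing.

\emph{The gain of a stay.}
Cut each branch of the stay at the first node $h'x$ at which an $m$-absorbing loop $x$ has just been completed, if there is one. Before the cut, each branch meets at most $D_\ell$ blocks. These contribute at most $D_\ell\eps_{\ell+1}=\theta_\ell$ per unit of mass. After the cut, Theorem~\ref{thm:ec} applies to the realisation formed by the non-zero vectors $b(k)\one_kM_{h'}$. It bounds the remaining contribution by $\theta_\ell$ per unit of mass.
\end{proof}

\subsection{Stability for arbitrary plans}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Assume $\eps<1$, and put
\[
J=\Big\lceil\frac{6p^{-n}}{\eta\eps}\Big\rceil,\quad
Z=(n+1)^{J+1},\quad
\theta=\frac{\eps}{3Z},\quad
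\eps_1=\frac{\eps}{3(2Z+1)} .
\]
Take $\delta$ from Lemma~\ref{lem:thick} for $\beta=\theta\eta$ and $\eps_1$. Since $Z$ is triply exponential, so is $1/\delta$.

Fix a plan from a belief $b$. At each node we keep a list of rooted vectors, called \emph{threads}, each with a generation number. The initial threads are the vectors $b(q)\one_q$ for $q\in\supp b$, of generation $0$. Along an edge $ao$, a thread $c$ continues as $cM_{ao}$ if $a$ is safe at $\supp c$. Otherwise it \emph{breaks}, and is replaced by the non-zero vectors $(cM_{ao})(q)\one_q$, of the next generation. On arrival at a node $h$, including the root, we discard the threads of generation $J$ and those of mass less than $\theta|bM_h|$.

Let $v_h\le bM_h$ be the sum of the threads kept at $h$. This vector is $\theta\eta$-thick.

At most $Z$ threads are created along any branch. The total mass discarded for being too small is therefore at most $Z\theta=\eps/3$. Threads of generation $J$ account for runs with at least $J$ breaks. By Lemma~\ref{lem:breaks}, their total mass is at most $\eps/3$. Hence
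\begin{equation}\label{eq:discard}
\sum_{h\text{ leaf}}u(bM_h)\le\sum_{h\text{ leaf}}u(v_h)+\frac{2\eps}3 .
\end{equation}

Now cut the plan into pieces, ignoring everything below nodes with $v_h=0$. If the action at the root $h$ of a piece breaks a thread, the piece is that single step. Otherwise the piece extends to the first later nodes at which a thread is discarded, the action breaks a thread, or the plan ends. A piece of the second kind is a $\beta$-thick plan from $v_h$. In both cases, the gain from $v_h$ is at most $\eps_1|v_h|$.

A thread breaks or is discarded only once, so each branch meets at most $2Z+1$ pieces. At a leaf $hw$ of a piece we have $v_{hw}\le v_hM_w$, and $u$ is monotone. Summing over the pieces gives
\[
\sum_{h\text{ leaf}}u(v_h)\le u(b)+(2Z+1)\eps_1=u(b)+\eps/3 .
\]
Together with~\eqref{eq:discard}, this proves the theorem.
\end{proof}

\section{End components in balanced POMDPs}\label{sec:ec}

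It remains to prove Theorem~\ref{thm:ec}. Fix a MEC $\cC$ of $\cG$. All histories in this section are inside $\cC$, and $k,k'$ range over the common domain of its states. The constants we choose do not depend on $\cC$.

\subsection{Distinguishability}

Write $k\sim k'$ if the ratio $|\one_{R(k)}M_w|\,/\,|\one_{R(k')}M_w|$ is bounded away from $0$ and $\infty$ as $w$ ranges over the histories from $R$. This is an equivalence relation. It does not change if the indicator vectors are replaced by other vectors with the same supports. Boundedness from $R$ therefore implies boundedness from every $R[w]$. By strong connectivity, $\sim$ does not depend on $R$.

For a history $w$ from $R$, let $\nu(w)$ be the product of the probabilities that uniform play gives to its actions. From a belief $c$ supported in $\im R$, uniform play produces $w$ with probability $\nu(w)|cM_w|$.

\begin{lemma}\label{lem:learn}
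There is $\gamma\in(0,1)$, with $1/\gamma$ doubly exponential, such that for every state $R$ of $\cC$, every realisation $\bc$ of $R$, all $k\not\sim k'$ and all $j\ge0$,
\[
\sum_{|w|=jnN}\nu(w)\sqrt{|c_kM_w|\,|c_{k'}M_w|}\ \le\ (1-\gamma^2)^{j/2}\sqrt{|c_k|\,|c_{k'}|}\, .
\]
\end{lemma}

\begin{proof}
Let $\one$ be the all-ones column vector. Let $V_R^t$ be the span of the vectors $M_w\one$ over the histories $w$ from $R$ of length at most $t$. The space $V_R^{t+1}$ is spanned by $\one$ and the spaces $M_{ao}V^t_{R[ao]}$. So once none of these spaces grows, none grows later. Their dimensions sum to at most $nN$. For each $R$, the final space thus has a basis given by at most $n$ histories $w_i$ of length at most $nN$.

Minimise $\max_i|(c-c')M_{w_i}\one|$ over the $\eta$-thick beliefs $c,c'$ with supports $R(k)$ and $R(k')$. If the minimum were zero, we would have $|cM_w|=|c'M_w|$ for all $w$, and hence $k\sim k'$. So the minimum is positive. It is the optimum of a linear program with $O(n)$ variables and constraints, whose coefficients have singly exponential bit size. By Cramer's rule, it is at least some $\gamma_0\in(0,1)$ with $1/\gamma_0$ doubly exponential.

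Put $\gamma=\gamma_0|A|^{-nN}$. The laws of the next $nN$ letters under uniform play from $c$ and from $c'$ are at total variation distance at least $\gamma$. Two laws $P,P'$ at such a distance satisfy $\sum_w\sqrt{P(w)P'(w)}\le\sqrt{1-\gamma^2}$, by the Cauchy--Schwarz inequality. This is the case $j=1$. Since $\bc M_w$ is again a realisation, the general case follows by induction.
\end{proof}

\subsection{Absorption}

For two realisations of the same relation, write $\bc\approx_\alpha\bd$ if there are numbers $\rho_k>0$, \emph{constant on each class of $\sim$}, such that
\[
e^{-\alpha}\rho_kc_k\le d_k\le e^{\alpha}\rho_kc_k\qquad\text{for all }k .
\]
This relation is symmetric, errors add when it is composed, and it is preserved by right multiplication by $M_w$. For $m\ge1$, put $\zeta=(1-\eta^2)^m/\eta^2$. We assume that $m$ is large enough that $\zeta\le1/2$.

\begin{lemma}\label{lem:absorb}
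Let $x_1,\dots,x_{2m}$ and $y$ be loops at $R$. Suppose that the matrices $I_{\im R}[x_j]$ all equal one idempotent $E$, and that $E[y]=E$. Put $x=x_1\cdots x_{2m}$. Then $\bc M_{xyx}\approx_{3\zeta}\bc M_x$ for every realisation $\bc$ of $R$.
\end{lemma}

\begin{proof}
Fix $k$, and put $c=c_k$ and $S=R(k)$. Every loop at $R$ maps $S$ onto $S$, so we may restrict all matrices to $S\times S$. Let $\rho$ be the spectral radius of $M_{xy}$. Since $c$ is positive on $S$, we have $\rho=\lim_j|cM_{xy}^j|^{1/j}$. Hence $\rho$ depends only on the class of $k$. We show that $cM_{xyx}$ is within a factor $e^{3\zeta}$ of $\rho\,cM_x$.

On $S$, the relation $E$ is transitive and every state has a predecessor. Call \emph{sources} its strongly connected components that have no incoming edge from outside. The relation $E$ is full on each source. For each $q'\in S$, there is a source all of whose states are related to $q'$. Under a matrix with support $E$, no mass enters a source from outside.

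Write $x=x'x''$, where each half consists of $m$ of the loops $x_j$. Put $v=cM_{x'}$ and $v'=cM_{xy}M_{x'}$.

\emph{Step 1: $v'/v$ is almost constant on each source $U$.}
Let $d,d'$ be positive vectors on $S$, and let $M=M_{x_j}$. For $q'\in U$,
\[
\frac{(d'M)(q')}{(dM)(q')}=\sum_{q\in U}B(q',q)\frac{d'(q)}{d(q)},
\qquad\text{where }B(q',q)=\frac{d(q)M(q,q')}{(dM)(q')} .
\]
The matrix $B$ is stochastic on $U$. The rows of $M$ are $\eta$-thick, and $M$ is positive on $U\times U$. Hence $B(q',\cdot)\ge\eta^2B(q'',\cdot)$ for all $q',q''\in U$. Applying $M$ therefore multiplies the difference between the largest and the smallest ratio on $U$ by at most $1-\eta^2$. It does not decrease the smallest ratio.

Start with $d=c$ and $d'=cM_{xy}$. Both are $\eta$-thick, so the largest ratio is at most $\eta^{-2}$ times the smallest. After the $m$ loops of $x'$, the extreme values $r_-\le r_+$ of $v'/v$ on $U$ satisfy $r_+\le(1+\zeta)r_-$.

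\emph{Step 2: this constant is close to $\rho$.}
Put $z=x''yx'$. Then $v'=vM_z$. The matrix $M_z$ has support $E$, and it has spectral radius $\rho$ because $z$ is a cyclic shift of $xy$. No mass enters $U$, so $r_-^jv\le vM_z^j\le r_+^jv$ on $U$ for all $j$. The vector $vM_z^j$ is rooted and has support $S$, so at least a fraction $\eta$ of its mass lies on $U$. Taking $j$-th roots gives $r_-\le\rho\le r_+$.

Write $d^\circ$ for the restriction of a vector $d$ to the union of the sources. We have shown that
\begin{equation}\label{eq:sources}
(1+\zeta)^{-1}\rho\,v^\circ\le(v')^\circ\le(1+\zeta)\rho\,v^\circ .
\end{equation}

\emph{Step 3: mass outside the sources is forgotten.}
Let $d$ be rooted with support $S$, and let $M=M_{x_j}$. For $q'\in S$, choose a source $U$ whose states are related to $q'$. Thickness of the rows of $M$, and then of $dM$, gives
\[
(d^\circ M)(q')\ge\eta\sum_{q\in U}d(q)\,|\one_qM|\ge\eta\,(dM)(U)\ge\eta^2|dM| .
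\]
Thus $(d-d^\circ)M\le(1-\eta^2)\,dM$. The left side vanishes on the sources, so
\[
(d-d^\circ)M\le(1-\eta^2)\big(dM-(dM)^\circ\big).
\]
Iterating along $x''$ yields $(1-\zeta)\,dM_{x''}\le d^\circ M_{x''}\le dM_{x''}$.

Apply this to $d=v$ and to $d=v'$, and use~\eqref{eq:sources}. We obtain
\[
\frac{1-\zeta}{1+\zeta}\,\rho\,cM_x\le cM_{xyx}\le\frac{1+\zeta}{1-\zeta}\,\rho\,cM_x .
\]
Finally, $(1+\zeta)/(1-\zeta)\le e^{3\zeta}$ for $\zeta\le1/2$.
\end{proof}

\subsection{Shortening histories}

Put $L=(4m+1)^{9N}$.

\begin{lemma}\label{lem:short}
For every history $w$ from $R$, there is a history $z$ from $R$ with $|z|\le L$ and $R[z]=R[w]$ such that $\bc M_z\approx_{6L\zeta}\bc M_w$ for every realisation $\bc$ of $R$.
\end{lemma}

\begin{proof}
We may assume that $w$ is non-empty. Apply Theorem~\ref{thm:simon} to the morphism $h\mapsto[h]$. Process the tree from the root downwards. At each remaining node with more than $4m+1$ children, keep only the first $2m+1$ and the last $2m$. The final tree has at most $L$ leaves and at most $L$ inner nodes. Let $z$ be its yield. It suffices to show that each deletion introduces an error of at most $6\zeta$.

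At a node where a deletion takes place, all children have the same idempotent image $F$. The relation $R'$ reached after the first child satisfies $R'F=R'$, so all later children are loops at $R'$. The deletion replaces a factor $xyx'$ by $xx'$, where $x$ and $x'$ consist of $2m$ children each and $y$ consists of the deleted children. As $y$ is a loop, the history remains inside $\cC$ and keeps its endpoint.

Let $\bd$ be the realisation of $R'$ reached just before $x$. We apply Lemma~\ref{lem:absorb} twice, with $E=I_{\im R'}F$. First we replace $x$ by $xx'x$, and then we replace $x'(xy)x'$ by $x'$:
\[
\bd M_{xyx'}\ \approx_{3\zeta}\ \bd M_{xx'xyx'}\ \approx_{3\zeta}\ \bd M_{xx'} .
\]
Multiplying by the matrix of the rest of the history preserves this estimate.
\end{proof}

\subsection{The gain after an absorbing loop}

\begin{proof}[Proof of Theorem~\ref{thm:ec}]
Put $\tau=\theta/5$. Let $m=m(\theta)$ be the least positive integer with $(6L+3)\zeta\le\tau$. Since $\zeta\le e^{-\eta^2m}/\eta^2$ and $L=(4m+1)^{9N}$, this $m$ is polynomial in $N$, $1/\eta$ and $\log(2/\theta)$. Define
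\[
T_1=(N+L)\Big\lceil\Big(\frac{|A|}{\eta p}\Big)^{N+L}\ln\frac1\tau\Big\rceil,\qquad
T_2=nN\Big\lceil\frac2{\gamma^2}\ln\frac{n^2}\tau\Big\rceil,
\]
and $\delta=\delta(\theta)=\tau/(T_1+T_2)$. If $1/\theta$ is triply exponential, then $m$ and $L$ are doubly exponential, so $1/\delta$ is triply exponential.

Let $u$ be a $\delta$-excessive gauge. For each class $K$ of $\sim$, put $b_K=\sum_{k\in K}c_kM_x$, so that $b=\sum_Kb_K$. For a history $w$ from $R$, put
\[
f_K(w)=\frac{u(b_KM_w)}{|b_KM_w|},\qquad f_K^*=\sup_wf_K(w).
\]

\emph{Step 1: each $f_K$ is almost constant.}
Let $w,w'$ be histories from $R$. Let $z$ be the shortening of $xw'$ given by Lemma~\ref{lem:short}. Start from the normalisation of $b_KM_w$, at the relation $R[w]$, and play uniformly in $\cC$. Stop as soon as the play has visited $R$ and then read $z$, or after $T_1$ steps.

From every state of $\cC$, some path of length less than $N$ leads to $R$. By~\eqref{eq:lower}, each window of $N+L$ steps brings success with conditional probability at least $(\eta p/|A|)^{N+L}$. So the play succeeds with probability at least $1-\tau$.

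On success, the history since $x$ has the form $yz$, where $y$ is a loop at $R$. Lemma~\ref{lem:absorb} applies to $x$ and $y$, because $x$ is $m$-absorbing; its matrix $E$ is idempotent since $E^2=E[x_1]=E$. Lemmas~\ref{lem:short} and~\ref{lem:absorb} give
\[
\bc M_{xyz}\ \approx_{6L\zeta}\ \bc M_{xyxw'}\ \approx_{3\zeta}\ \bc M_{xw'} .
\]
The scaling factors are constant on $K$. Hence $b_KM_{yz}$ is within a factor $e^\tau$ of a multiple of $b_KM_{w'}$. By homogeneity and monotonicity, $f_K(yz)\ge e^{-2\tau}f_K(w')$.

The play lasts at most $T_1$ steps, so $f_K(w)+T_1\delta\ge(1-\tau)e^{-2\tau}f_K(w')$. As $f_K\le1$ and $w'$ is arbitrary,
\begin{equation}\label{eq:flat}
f_K(w)\ge f_K^*-3\tau-T_1\delta\qquad\text{for all }w .
\end{equation}

\emph{Step 2: the class can be learned.}
For a history $w$, write $\lambda_k(w)=|c_kM_{xw}|$. Let $K_0$ be the class of an index that maximises $\lambda_k(w)$. Then
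\begin{align*}
u(bM_w)\ge u(b_{K_0}M_w)
&\ge\sum_Ku(b_KM_w)-\sum_{k\notin K_0}\lambda_k(w)\\
&\ge\sum_Ku(b_KM_w)-\sum_{k\not\sim k'}\sqrt{\lambda_k(w)\lambda_{k'}(w)}\, .
\end{align*}
Multiply by $\nu(w)$ and sum over the histories of length $T_2$. The left side becomes at most $u(b)+T_2\delta|b|$. By Lemma~\ref{lem:learn}, applied to $\bc M_x$, the last term contributes at most $\tau|b|$. Using~\eqref{eq:flat} and $\sum_w\nu(w)|b_KM_w|=|b_K|$, we get
\begin{equation}\label{eq:learned}
u(b)\ge\sum_Kf_K^*\,|b_K|-\big(4\tau+(T_1+T_2)\delta\big)|b|=\sum_Kf_K^*\,|b_K|-\theta|b| .
\end{equation}

\emph{Step 3: conclusion.}
Consider a plan from $b$ that uses only pairs of $\cC$. Its leaves of positive mass are histories inside $\cC$ from $R$. By subadditivity,
\[
\sum_{w\text{ leaf}}u(bM_w)\le\sum_K\sum_{w\text{ leaf}}f_K^*\,|b_KM_w|=\sum_Kf_K^*\,|b_K| .
\]
By~\eqref{eq:learned}, its gain is at most $\theta|b|$.
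\end{proof}

\section{Conclusion}

Value approximation does not require that a known state stay known. It suffices that, from a known state and inside end components, possible states cannot become arbitrarily unlikely. Under this condition, reachability, parity and Muller values can be approximated within the time bound that~\cite{FGKPV26} obtained for reachability in posterior-deterministic POMDPs.

We have not shown that this bound is optimal for balanced POMDPs. Outside subclasses such as the confluent POMDPs, the constant $\eta$ is a promise supplied with the input, and we do not know whether its existence is decidable.

\end{document}
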